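\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\INR}{\mathrm{INR}}

\begin{document}

\title{A Rate-Distortion Limit on Transmitter State Information for Two-User Fading Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-user Gaussian interference channels with i.i.d.\ fading are studied when the receivers know the fading and each transmitter is told only $b$ bits about it per channel use. For a family of uniformly weak channels, the sum-capacity lost relative to perfect state information is shown to equal, within 6 bits, the least mean absolute error with which $b$ bits can describe the logarithm of a cross gain. The converse holds for all codes. For $b>1$, the largest loss over all fading laws in which each cross gain varies by a factor of at most $2^L$ lies between $\kappa L/2^b-6$ and $\kappa L/(2^b-2)+6$. Here $\kappa=1/4$ if the states are quantized one at a time and $\kappa=1/(2e)$ if they are described in blocks. Han-Kobayashi coding with a quantized power split achieves the upper bound. It follows that $\log\log\INR+O(1)$ bits are necessary and sufficient for a bounded loss over all laws with mean interference-to-noise ratios at most $\INR$.
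\end{abstract}

\section{Introduction}

In a two-user Gaussian interference channel (IFC), two transmit-receive pairs share one medium. The scheme of Han and Kobayashi (HK) \cite{HK,CMG} divides each message into a common part and a private part. Without fading, it comes within one bit per user of capacity if each private signal reaches the unintended receiver at about the noise level \cite{ETW,TT}. This choice requires each transmitter to know its cross gain.

For ergodic fading IFCs with perfect channel state information (CSI) at all nodes, Sankar, Shang, Erkip, and Poor \cite{SSEP} found the sum-capacity of the ergodic very strong, uniformly strong, and uniformly mixed sub-classes. Sankar, Erkip, and Poor \cite{SEP} obtained these results from one HK scheme that codes jointly across the fading states. In those three sub-classes each user's message is entirely common or entirely private, and CSI serves only for power control. For uniformly weak (UW) and hybrid IFCs, the scheme of \cite{SEP} lets the power split vary with the state.

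The two extremes of transmitter CSI have both been studied. Farsani \cite{Farsani} allows each transmitter an arbitrary function of the state, and proves a one-bit gap for HK coding when that function reveals the transmitter's cross gain exactly. Without transmitter CSI, Zhu and Guo \cite{ZG} treat one-sided IFCs and Vahid \emph{et al.} \cite{Vahid} treat binary fading. Sebastian, Karakus, and Diggavi \cite{SKD} obtain a gap that is governed by the logarithmic Jensen gap of the fading law and is bounded for Rayleigh fading. These results do not say how many bits of CSI are needed in between, and we know of no earlier converse for that question.

In this paper, we determine how far the perfect-CSI assumption of \cite{SEP} can be relaxed under i.i.d.\ fading. We show that every code, however it uses its CSI, implicitly selects a power split in each channel use. On a family of UW IFCs, errors in this split cost sum-rate, and the sum-capacity is given within a constant by a distortion-rate function. We then show that the scheme of \cite{SEP}, with constant power and time-shared quantizers for the split, matches the resulting worst-case loss. The match includes the leading constant when both $2^b$ and $L/2^b$ are large, where $2^L$ is the dynamic range of the cross gains. Our perfect-CSI outer bound is the argument of \cite{ETW,TT}. Accounting for a code one signal level at a time follows \cite{ZG}, and the decomposition that we use for it is Edmonds' greedy construction for submodular functions \cite{Edmonds}.

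Section~\ref{sec:model} gives the model. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:end} concludes.

\section{Channel Model}\label{sec:model}

Throughout, $\{j,k\}=\{1,2\}$. In each channel use, receiver $k$ observes
\begin{equation}
Y_k=H_{k,k}X_k+H_{k,j}X_j+Z_k ,
\end{equation}
where $Z_k\sim\mathcal{CN}(0,1)$. The fading matrices $\bH_1,\bH_2,\ldots$ are i.i.d.\ and known to both receivers. The entries of one matrix may be dependent. We absorb the power budgets into the gains, so that $\sum_{i=1}^n\E|X_{k,i}|^2\le n$.

Logarithms are to base 2, $C(x)=\log(1+x)$, and $x^+=\max(x,0)$. The \emph{direct level} and \emph{cross level} of transmitter $k$ are
\begin{equation}
d_k=\big(\log|H_{k,k}|^2\big)^+,\qquad c_k=\big(\log|H_{j,k}|^2\big)^+ .
\end{equation}
We assume that they have finite means. The IFC is UW if $|H_{j,k}|<|H_{k,k}|$ almost surely for both $k$.

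The sequence $X_k^n$ is a function of message $k$ and of a description $\Phi_k$ of $\bH^n$. The descriptions are designed together with the code, and there is no output feedback. Let $M=2^b$. We consider two models.
\begin{itemize}
\item \emph{Symbol-wise CSI:} $M$ is an integer and $\Phi_k=(\phi_{k,i}(\bH_i))_{i\le n}$, where each $\phi_{k,i}$ takes at most $M$ values. We set $\kappa=1/4$.
\item \emph{Block CSI:} $\Phi_k$ is any function of $\bH^n$ that takes at most $M^n$ values. We set $\kappa=1/(2e)$.
\end{itemize}
In either model, $S_b$ denotes the sum-capacity. The sum-capacity with perfect CSI, $\Phi_k=\bH^n$, is $S_\infty$. Our converses allow all of $\Phi_k$ to be known in advance, while our symbol-wise and perfect-CSI schemes use only the current state.

Let $D_k(b)$ be the least mean absolute error in describing $c_k$. For symbol-wise CSI it is the infimum of $\E\min_{v\in\mathcal V}|c_k-v|$ over sets $\mathcal V$ of $M$ real numbers. For block CSI it is the distortion-rate function $\inf\{\E|c_k-V|: I(c_k;V)\le b\}$. Any estimates $v_{k,i}$ computed from $\Phi_k$ satisfy
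\begin{equation}\label{eq:rd}
\frac1n\sum_{i=1}^n\E|c_{k,i}-v_{k,i}|\ge D_k(b).
\end{equation}
For block CSI this is the converse of the rate-distortion theorem \cite{Berger}. For symbol-wise CSI, condition on the states at all times other than $i$. They are independent of $\bH_i$, and given them $v_{k,i}$ takes at most $M$ values. In both models the bound (\ref{eq:rd}) can be approached, with estimates in any closed interval that contains $c_k$ almost surely.

\section{Achievable Scheme and Converse}\label{sec:main}

We use the signaling of \cite{SEP} at constant power:
\begin{equation}
X_k=\sqrt{\alpha_k}\,V_k+\sqrt{1-\alpha_k}\,U_k,\qquad \alpha_k=2^{-v_k}.
\end{equation}
The private signals $V_k$ and common signals $U_k$ are independent $\mathcal{CN}(0,1)$ variables. The number $v_k\ge0$ is computed from the description, and $v_k=c_k$ gives the split of \cite{ETW}. A \emph{rule} specifies the descriptions and the numbers $v_k$ over a block of finitely many uses, and is repeated from block to block. Expectations under a rule include the average over the block.

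With $\sigma_k^2=1+\alpha_j|H_{k,j}|^2$ and $\bar\alpha_j=1-\alpha_j$, let
\begin{align*}
I_{k,1}&=\E\, C\big(|H_{k,k}|^2/\sigma_k^2\big),\\
I_{k,2}&=\E\, C\big(\alpha_k|H_{k,k}|^2/\sigma_k^2\big),\\
I_{k,3}&=\E\, C\big((\alpha_k|H_{k,k}|^2+\bar\alpha_j|H_{k,j}|^2)/\sigma_k^2\big),\\
I_{k,4}&=\E\, C\big((|H_{k,k}|^2+\bar\alpha_j|H_{k,j}|^2)/\sigma_k^2\big).
\end{align*}
Treat a block as one letter of a memoryless IFC whose outputs include the fading. By \cite{CMG}, as in \cite[Prop.~1]{SEP}, a nonnegative rate pair is then achievable if it satisfies the seven constraints
\begin{equation}\label{eq:hk}
\begin{aligned}
R_k&\le I_{k,1}, && k=1,2,\\
R_1+R_2&\le I_{k,4}+I_{j,2}, && k=1,2,\\
R_1+R_2&\le I_{1,3}+I_{2,3},\\
2R_k+R_j&\le I_{k,4}+I_{k,2}+I_{j,3}, && k=1,2.
\end{aligned}
\end{equation}
Our first proposition expresses this region and an outer bound in terms of levels. Define
\begin{align*}
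g_{k,1}(v)&=d_k, & g_{k,3}(v)&=\max(d_k-v,c_j),\\
g_{k,2}(v)&=(d_k-v)^+, & g_{k,4}(v)&=\max(d_k,c_j),
\end{align*}
and let $G_{k,r}=\E\,g_{k,r}(c_k)$.

\begin{proposition}\label{prop:levels}
Under every rule,
\begin{equation}\label{eq:inner}
I_{k,r}\ge \E\big[g_{k,r}(v_k)-(c_j-v_j)^+\big]-1 .
\end{equation}
Every rate pair achievable with perfect CSI satisfies (\ref{eq:hk}) with each $I_{k,r}$ replaced by $G_{k,r}+2$.
\end{proposition}

\begin{IEEEproof}
Each $I_{k,r}$ is the mean of the logarithm of a ratio. The numerator is at least $2^{g_{k,r}(v_k)}$, and the denominator is $\sigma_k^2\le 2^{1+(c_j-v_j)^+}$. This gives (\ref{eq:inner}).

For the outer bound, all signals have length $n$ and all information quantities are conditioned on $\bH^n$. The two inputs are then independent. Let $T_k=H_{j,k}X_k+Z_j$, let $T_k'$ be the same signal with fresh noise, and put $t_k=I(X_k;T_k)$. Write $h_0=n\log\pi e$, so that $h(Y_k|X_k)=h_0+t_j$. Giving receiver $k$ the side information $X_j$, $(X_j,T_k')$, $T_k'$, or nothing shows that $I(X_k;Y_k)+h_0$ is at most each of
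\begin{align*}
&h(Y_k|X_j), && h(Y_k|X_j,T_k')+t_k,\\
&h(Y_k|T_k')+t_k-t_j, && h(Y_k)-t_j .
\end{align*}
Number these $r=1,\ldots,4$ in reading order.

Let $p_k$ be the variance of one input symbol given $\bH^n$. Linear estimation from $T_k'$ leaves the desired signal with residual power at most
\[
\frac{|H_{k,k}|^2p_k}{1+|H_{j,k}|^2p_k}\le 2^{(d_k-c_k)^+}(1+p_k),
\]
as one checks separately for $|H_{j,k}|\ge1$ and $|H_{j,k}|<1$. So in case $r$, each output symbol has residual variance at most $2^{g_{k,r}(c_k)}(2+p_1+p_2)$. By Jensen's inequality and the power constraints, the $r$th entropy is at most $h_0+n(G_{k,r}+2)$. The terms $t_1,t_2$ cancel in each combination in (\ref{eq:hk}), and Fano's inequality completes the proof.
\end{IEEEproof}

The next proposition is the basis of the converse. It assigns a vector of power splits to an arbitrary input distribution. For a random vector $X\in\mathbb C^n$ with finite second moment and for $y\in\mathbb R^n$, let
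\begin{equation}
F(y)=I\big(X;\,(2^{y_i/2}X_i+Z_i)_{i\le n}\big),
\end{equation}
with independent $\mathcal{CN}(0,1)$ noises. A scalar argument stands for a constant vector.

\begin{proposition}\label{prop:split}
Let $\ell_0<\ell_1$. There is a vector $v\in[\ell_0,\ell_1]^n$, determined by $\ell_0$, $\ell_1$, and the law of $X$, such that for every $y\in[\ell_0,\ell_1]^n$,
\begin{equation}\label{eq:split}
F(\ell_0)+F(\ell_1)-2F(y)\le\sum_{i=1}^n\big(\ell_1-y_i-|y_i-v_i|\big).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Independent Gaussian observations of $X_i$ are equivalent to a single observation with the sum of their signal-to-noise ratios. Raising $y_i$ from $u$ to $u'$ therefore amounts to adding an observation $O=(2^{u'}-2^u)^{1/2}X_i+Z'$. The resulting increase of $F$ is
\[
h(O\,|\,\text{existing observations})-\log\pi e .
\]
This increase has two properties.

First, it lies in $[0,u'-u]$. Indeed, the existing observation of $X_i$ gives an estimate with mean square error $2^{-u}$, which leaves $O$ with residual variance $1+(2^{u'}-2^u)2^{-u}=2^{u'-u}$. Second, it does not grow when other coordinates of $y$ are raised, because conditioning reduces entropy.

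Let $f_i(u)$ be the increase of $F$ when coordinate $i$ is raised from $\ell_0$ to $u$, with the earlier coordinates held at $\ell_1$ and the later ones at $\ell_0$. Raise the coordinates one at a time, in order. Telescoping and the second property give
\begin{align*}
F(\ell_1)-F(\ell_0)&=\textstyle\sum_i f_i(\ell_1),\\
F(y)-F(\ell_0)&\ge\textstyle\sum_i f_i(y_i).
\end{align*}
Set $v_i=\ell_1-f_i(\ell_1)$. By the first property, $v_i\in[\ell_0,\ell_1]$ and
\[
f_i(y_i)\ge\big(f_i(\ell_1)-(\ell_1-y_i)\big)^+=(y_i-v_i)^+ .
\]
The left side of (\ref{eq:split}) is thus at most $\sum_i[\ell_1-v_i-2(y_i-v_i)^+]$, which equals the right side.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
The following statements hold for i.i.d.\ fading in each of the two CSI models.

\textit{(a)} For every fading law, if $(R_1,R_2)$ is achievable with perfect CSI, then
\begin{equation}\label{eq:shift}
\big((R_1-\Delta_2-3)^+,\ (R_2-\Delta_1-3)^+\big)
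\end{equation}
is achievable with $b$ bits of CSI. One may take $\Delta_k=D_k(b)$. If $M>2$, one may instead take
\begin{equation}\label{eq:delta}
\Delta_k=\frac{\kappa L}{2(M-2)}+\E\,\mathrm{dist}(c_k,J_k)
\end{equation}
for any closed interval $J_k\subset[0,\infty)$ of length $L>0$.

\textit{(b)} Let $L>0$, $\ell_0\ge4L$, and $\ell_1=\ell_0+L$. Suppose that $c_1$ and $c_2$ have the same law, supported in $[\ell_0,\ell_1]$, with mean $\bar c$ and distortion $D(b)$. Suppose that $d_1$ and $d_2$ lie in $[\ell_1+L,\,3\ell_0/2]$ and have the same mean $\bar d$. This IFC is UW, and for every $b\ge0$ allowed by the model,
\begin{equation}\label{eq:cap}
-2\le S_b-\big(2\bar d-\bar c-D(b)\big)\le4 .
\end{equation}
The same holds for $S_\infty$ with $D(\infty)=0$. In particular,
\begin{equation}\label{eq:loss}
\big|S_\infty-S_b-D(b)\big|\le6 .
\end{equation}

\textit{(c)} Let $\Gamma(L,b)$ be the supremum of $S_\infty-S_b$ over all fading laws in which each cross gain $|H_{j,k}|^2$ varies by a factor of at most $2^L$. For $L>0$ and $b>1$,
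\begin{equation}\label{eq:worst}
\frac{\kappa L}{2^b}-6\le\Gamma(L,b)\le\frac{\kappa L}{2^b-2}+6 .
\end{equation}

\textit{(d)} Let $\INR>1$, and consider all fading laws with $\E|H_{j,k}|^2\le\INR$ for both $k$. If $2^b\ge2+\log\INR$, then $S_\infty-S_b\le8$ for all of them. Conversely, if $S_\infty-S_b\le\gamma$ for all of them, then
\begin{equation}
b\ge\log\log\INR-\log\frac{5(\gamma+6)}{\kappa}.
\end{equation}
\end{theorem}

\begin{remark}
The lower bounds in (c) and (d) already hold for symmetric UW IFCs whose direct links do not fade. By (c), $\Gamma(L,b)\sim\kappa L2^{-b}$ as $b\to\infty$ and $L2^{-b}\to\infty$. In this regime, describing the states in blocks saves $\log(e/2)\approx0.44$ bit of CSI per use. Because of the additive constants, the lower bounds are informative only when $L$ is large compared with $2^b$. For Rayleigh fading, $D_k(0)$ is bounded uniformly in the powers, so (a) gives a bounded loss with no transmitter CSI, in agreement with \cite{SKD}.
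\end{remark}

\begin{IEEEproof}
We first reduce (a) to a quantization problem and solve that problem in each model. We then prove (b) and deduce (c) and (d).

\textit{Reduction to quantization}: For $p\in[0,1]$, let
\[
\rho_p(u)=p\,u^++(1-p)(-u)^+
\]
be the loss used in quantile estimation \cite{KB}. We show below that for every measurable $p(\bH)\in[0,1]$ and every $\epsilon>0$, there is a rule with
\begin{equation}\label{eq:goal}
\E\,\rho_{p(\bH)}(v_k-c_k)\le\Delta_k+\epsilon .
\end{equation}
Assume this for now.

Write the constraints (\ref{eq:hk}) as $\mu_{q,1}R_1+\mu_{q,2}R_2\le B_q$, $q=1,\ldots,7$. Let $B_q^*$ be $B_q$ with each $I_{k,r}$ replaced by $G_{k,r}$. By inspection, $B_q$ has exactly $\mu_{q,k}$ terms with first index $k$. At most $\mu_{q,j}$ of them are of the form $I_{k,2}$ or $I_{k,3}$.

Fix weights $\theta_q\ge0$ and put $\lambda_k=\sum_q\theta_q\mu_{q,k}$. Let $a_k$ and $a_k'$ be the coefficients of $I_{k,2}$ and $I_{k,3}$ in $\sum_q\theta_qB_q$. Then $a_k+a_k'\le\lambda_j$. In each state, the function
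\[
\psi_k(v)=a_kg_{k,2}(v)+a_k'g_{k,3}(v)
\]
is convex, with slopes in $[-\lambda_j,0]$. Write its right derivative at $c_k$ as $-\lambda_jp_k(\bH)$, with $p_k(\bH)\in[0,1]$. By convexity,
\[
\psi_k(c_k)-\psi_k(v_k)+\lambda_j(c_k-v_k)^+\le\lambda_j\,\rho_{p_k(\bH)}(v_k-c_k).
\]
Combining this with (\ref{eq:inner}) gives
\[
\sum_q\theta_q(B_q^*-B_q)\le\sum_{k=1}^2\lambda_j\big(1+\E\,\rho_{p_k(\bH)}(v_k-c_k)\big).
\]
The two descriptions can be chosen separately. So by (\ref{eq:goal}), the supremum of $\sum_q\theta_qB_q$ over rules is at least $\sum_q\theta_q\tau_q$, where
\[
\tau_q=B_q^*-\mu_{q,1}(1+\Delta_2)-\mu_{q,2}(1+\Delta_1).
\]

Let $\mathcal B$ be the closure of the set of vectors that are dominated by $(B_q)_q$ for some rule. It is convex, because rules can be concatenated. If $\tau$ were outside $\mathcal B$, a separating hyperplane would have a nonnegative normal $\theta$, contradicting the preceding paragraph. Hence $\tau\in\mathcal B$.

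By Proposition~\ref{prop:levels}, the pair $(R_1-\Delta_2-3,R_2-\Delta_1-3)$ satisfies the seven constraints with right sides $\tau_q$. If both of its entries are positive, it is therefore achievable. Otherwise at most one user, say $k$, has a positive rate in (\ref{eq:shift}). With the other user silent, it achieves $\E\,d_k\ge R_k-2$. This proves (a), given (\ref{eq:goal}).

Since $\rho_p(u)\le|u|$, (\ref{eq:goal}) holds with $\Delta_k=D_k(b)$. For (\ref{eq:delta}), let $c$ be the point of $J=J_k$ nearest to $c_k$. As $\rho_p$ is 1-Lipschitz, it suffices to bring the mean of
\[
\delta(\bH,v)=\rho_{p(\bH)}(v-c),\qquad v\in J,
\]
down to $\kappa L/(2(M-2))+\epsilon$.

\textit{Symbol-wise quantization}: Let $w=L/(M-2)$, and shift the grid $w\mathbb Z$ by an amount uniform on $[0,w)$. Almost surely, $M-2$ grid points lie inside $J$. Let $\mathcal V$ consist of these points and the two endpoints of $J$. In each state, send the element of $\mathcal V$ that minimizes $\delta$.

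There are elements of $\mathcal V$ within $uw$ to the left of $c$ and within $(1-u)w$ to its right, where $u$ is uniform on $[0,1]$. Averaged over the shift, the loss in each state is thus at most
\[
w\int_0^1\min\{(1-p)u,\,p(1-u)\}\,du=\frac{w\,p(1-p)}2\le\frac w8 .
\]
Some fixed shift then has mean loss at most $L/(8(M-2))$, as required.

\textit{Block quantization}: In this step, information is measured in nats. Let $\mathcal D(R)$ be the distortion-rate function of the source $\bH$ under the bounded distortion $\delta$. By the rate-distortion theorem \cite{Berger}, it suffices to bound $\mathcal D(\ln M)$.

Fix $\beta>0$. Let $\nu$ be Lebesgue measure on $J$ together with an atom of mass $4/\beta$ at each endpoint. Let $z_-,z_+\in[0,1]$ be the values of $e^{-\beta\delta(\bH,v)}$ at the left and right endpoints. For $0<p<1$,
\[
\beta\int e^{-\beta\delta}\,d\nu=\frac{1-z_-}{1-p}+4z_-+\frac{1-z_+}{p}+4z_+\ge4 .
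\]
The inequality holds because the expression is affine in $(z_-,z_+)$ and is at least 4 at each corner of $[0,1]^2$. For $p\in\{0,1\}$, one of the atoms alone gives the bound 4.

Given $\bH$, draw $V$ with density proportional to $e^{-\beta\delta}$ with respect to $\nu$. The information $I(\bH;V)$ is at most the mean divergence of this law from $\nu/\nu(J)$. Since $\nu(J)=L+8/\beta$,
\begin{equation}\label{eq:lag}
I(\bH;V)+\beta\,\E\,\delta(\bH,V)\le\ln(2+\beta L/4).
\end{equation}
Letting $\beta\to\infty$ shows that $\inf_R\mathcal D(R)=0$.

The convex, nonincreasing function $\mathcal D$ has a supporting line at $\ln M$. If that line is horizontal, then $\mathcal D(\ln M)=0$. Otherwise let its slope be $-1/\beta$. Then $R+\beta\mathcal D(R)$ is minimized at $R=\ln M$, and (\ref{eq:lag}) gives
\begin{align*}
\beta\mathcal D(\ln M)&\le\ln\frac{2+\beta L/4}{2+(M-2)}\\
&\le\Big(\ln\frac{\beta L}{4(M-2)}\Big)^+\le\frac{\beta L}{4e(M-2)} .
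\end{align*}
This completes the proof of (a).

\textit{Uniformly weak IFCs, achievability}: The IFC in (b) is UW because $0<c_k\le\ell_1<d_k$. Let both users describe their cross levels with the same quantizer, with $v_k\in[\ell_0,\ell_1]$ and mean absolute error close to $D(b)$. With perfect CSI, take $v_k=c_k$.

Put $\bar v=\E\,v_k$ and $\eta=1+\E(c_k-v_k)^+$. By (\ref{eq:inner}),
\[
I_{k,1},I_{k,4}\ge\bar d-\eta,\quad I_{k,2}\ge\bar d-\bar v-\eta,\quad I_{k,3}\ge\bar c-\eta .
\]
Let $R=\bar d-\bar v/2-\eta$. Then $R\le I_{k,1}$ and $2R\le I_{k,4}+I_{j,2}$, and likewise $2R\le I_{k,4}+I_{k,2}$. Also $R\le I_{k,3}$, because $\bar d-\bar v/2\le\ell_0\le\bar c$. So $(R,R)$ satisfies (\ref{eq:hk}). Since $v+2(c-v)^+=c+|c-v|$,
\[
2R=2\bar d-\bar c-\E|c_k-v_k|-2 .
\]
This gives the lower bound in (\ref{eq:cap}).

\textit{Uniformly weak IFCs, converse}: Fix any code. Let $F_k$ be the function $F$ for the conditional law of $X_k^n$ given $\bH^n$. This law depends on $\bH^n$ only through $\Phi_k$.

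We return to the conventions in the proof of Proposition~\ref{prop:levels}. The noise is circularly symmetric, so $t_k=\E F_k(c_k^n)$. The case $r=4$ of that proof reads
\begin{equation}\label{eq:first}
I(X_k;Y_k)\le n(\bar d+2)-\E F_j(c_j^n).
\end{equation}

For a second bound, use fresh noises to form
\[
A=2^{\ell_1/2}X_k+Z',\qquad A'=2^{\ell_0/2}X_j+Z''.
\]
By data processing and the independence of the inputs,
\[
h(Y_k)\le h(Y_k|A,A')+\E\big[F_k(\ell_1)+F_j(\ell_0)\big].
\]
Subtract $H_{k,k}2^{-\ell_1/2}A+H_{k,j}2^{-\ell_0/2}A'$ from $Y_k$. What remains is noise, with variance
\[
1+2^{d_k-\ell_1}+2^{c_j-\ell_0}\le3\cdot2^{d_k-\ell_1}
\]
in each symbol, since $c_j-\ell_0\le L\le d_k-\ell_1$. Therefore
\begin{multline}\label{eq:second}
I(X_k;Y_k)\le n(\bar d-\ell_1+2)\\
+\E\big[F_k(\ell_1)+F_j(\ell_0)-F_j(c_j^n)\big].
\end{multline}

Average (\ref{eq:first}) and (\ref{eq:second}), sum over $k$, and apply Fano's inequality:
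\begin{multline*}
n(R_1+R_2)\le n(2\bar d-\ell_1+4)+o(n)\\
+\frac12\sum_{k=1}^2\E\big[F_k(\ell_0)+F_k(\ell_1)-2F_k(c_k^n)\big].
\end{multline*}
Now apply Proposition~\ref{prop:split} to $F_k$, with $y=c_k^n$. The vector $v_k^n$ that it supplies is a function of $\Phi_k$, and
\begin{multline*}
n(R_1+R_2)\le n(2\bar d-\bar c+4)+o(n)\\
-\frac12\sum_{k=1}^2\sum_{i=1}^n\E|c_{k,i}-v_{k,i}| .
\end{multline*}
By (\ref{eq:rd}), the subtracted term is at least $nD(b)$. With perfect CSI it is nonnegative. This proves (\ref{eq:cap}), and (\ref{eq:loss}) follows.

\textit{Worst case over a dynamic range}: If a cross gain varies by a factor of at most $2^L$, its level stays in an interval of length $L$. So (a), with (\ref{eq:delta}), gives the upper bound in (\ref{eq:worst}).

For the lower bound, apply (b) with $d_1=d_2=6L$ and with $c_1=c_2$ uniform on $[4L,5L]$. In the symbol-wise model, the probability that $c_k$ is within $u$ of a given set of $M$ points is at most $2Mu/L$. Hence
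\[
D(b)\ge\int_0^{L/(2M)}\Big(1-\frac{2Mu}L\Big)du=\frac L{4M}.
\]
In the block model, a real variable with mean absolute value $D$ has differential entropy at most $\log(2eD)$. This gives the Shannon lower bound $b\ge\log L-\log(2eD(b))$. In both models, then, $D(b)\ge\kappa L/M$, and (\ref{eq:loss}) yields
\begin{equation}\label{eq:example}
S_\infty-S_b\ge\kappa L2^{-b}-6
\end{equation}
for every $b\ge0$ allowed by the model. This proves (c).

\textit{Worst case under a mean constraint}: Take $J_k=[0,\log\INR]$ in (a). Since $(\log u)^+\le u(\log e)/e$,
\[
\E\,\mathrm{dist}(c_k,J_k)=\E\Big(\log\frac{|H_{j,k}|^2}{\INR}\Big)^+\le\frac{\log e}e<0.54 .
\]
If $M-2\ge\log\INR$, then $\Delta_k<1$, and the sum-capacity loss is at most 8. Conversely, the example above with $5L=\log\INR$ satisfies the mean constraint. By (\ref{eq:example}), a loss of at most $\gamma$ forces $2^b\ge\kappa\log\INR/(5(\gamma+6))$. This proves (d).
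\end{IEEEproof}

\section{Concluding Remarks}\label{sec:end}

Under i.i.d.\ fading, the perfect transmitter CSI assumed in \cite{SEP} can be replaced by about $\log\log\INR$ bits per channel use at a cost of at most 8 bits of sum-capacity. No coding scheme keeps the cost bounded over all fading laws with substantially fewer bits. On the UW family of Theorem~\ref{thm:main}(b), the Gaussian HK scheme with a quantized split is within 6 bits of the sum-capacity at every CSI rate. Structured codebooks, power control, and correlation across states can therefore gain only a constant there.

We have not determined $S_b$ within a constant for every fading law. The leading constant of the worst-case loss also remains open for small $b$, and for laws constrained only through the mean of their cross gains.

\end{document}
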